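# Algebraically Reversible Solvers without Auxiliary State

Claude

*Autonomous unpublished manuscript*

## Abstract

An algebraically reversible solver can undo each of its steps in closed form, which gives exact gradients for neural ODEs and SDEs at constant memory. Existing solvers achieve this by enlarging the state, and the extra variables carry parasitic modes that limit stability. We show that the enlargement is unnecessary. First, we introduce the *staircase method*. For an arbitrary black-box vector field, its step is a bijection of $\mathbb R^d$ itself, with a closed-form inverse and an exact log-determinant. It costs two function evaluations in every dimension and converges to the Stratonovich solution. Second, we use it to make any explicit one-step solver exactly reversible, preserving its order at an overhead independent of the dimension. This gives reversible solvers of every order that are stable in both time directions, and reversible solvers on compact manifolds. Third, we determine what removing the auxiliary state costs. With $n\le d/4$ evaluations, the best possible relative error in the Jacobian of such a solver is of order $n^{-1/2}$. A randomised staircase method attains this rate, and no deterministic solver gets below a fixed constant.

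## 1 Introduction

**Reversible solvers.** Backpropagation through a differential equation solver needs the forward iterates in reverse order. They may be stored, recomputed from checkpoints, or recovered by inverting each step. Kidger, Foster, Li and Lyons [1] made the last option available for SDEs with the reversible Heun method. Related solvers include the asynchronous leapfrog integrator [2], the McCallum–Foster methods [3], Rex [4], EDICT [5] and BELM [6].

**Auxiliary state.** All of these evolve at least two vectors in order to approximate one, and the additional modes cause instability. Reversible Heun is unstable on $y'=-y$ at every step size [1, Appendix D]. McCallum and Foster obtain arbitrary order and forward stability by damping the extra mode, which makes the inverse amplify it.

There are good reasons to expect this difficulty. Symmetric Runge–Kutta methods are implicit, as are symmetric general linear methods without parasitism [7]. Recent work therefore gives up exact reversibility in exchange for stability [8, 9, 10]. Auxiliary state also obstructs the extension to manifolds, where the explicit schemes of [9] are only approximately reversible.

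**Normalising flows.** A similar problem arises in density modelling. Flows with an unconstrained network are inverted approximately, and their log-determinants need either $d$ derivative evaluations or a stochastic estimate [11, 12]. Exact formulae have been obtained by enlarging the state [13] or by learning a constrained architecture [14, 15].

### 1.1 Contributions

We ask whether a black-box differential equation can be discretised by an explicit map of the original state space with an explicit inverse, using a number of evaluations that does not grow with the dimension. It can.

First, we introduce the *staircase method*. It uses two evaluations per step in either direction, returns its own log-determinant exactly (Theorem 2), and has the same strong order for general SDEs as reversible Heun (Theorem 3). To our knowledge, it is the first solver to answer this question.

Next, we iterate the construction to make any explicit one-step solver reversible without losing its order (Theorem 4 and Corollary 5). The resulting solvers are stable in both directions (Corollary 6), which no reversible linear method can be, and they extend to compact manifolds (Corollary 7).

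Finally, we prove matching upper and lower bounds for the accuracy of the Jacobian (Theorems 8 and 9). The lower bound allows nonlinear, adaptive and randomised solvers.

| Solver | State | Inverse | ODE order | Stable direction |
|---|---|---|---|---|
| Reversible Heun [1] | $\mathbb R^{2d}$ | exact | 2 | neither |
| McCallum–Foster [3] | $\mathbb R^{2d}$ | exact | any | forward |
| EES(2,5), EES(2,7) [8] | $\mathbb R^{d}$ | approximate | 2 | both |
| This paper | $\mathbb R^{d}$ | exact | any | both |

*Table 1: Explicit solvers. "Stable" means that, for small step sizes, attracting solutions are tracked for all time.*

## 2 Background

### 2.1 Setting

We consider the Stratonovich SDE
$$dY_t=\mu(Y_t)\,dt+\sigma(Y_t)\circ dW_t,\qquad Y_t\in\mathbb R^d,\quad t\in[0,T],\tag{1}$$
with step size $h=T/N\le1$ and Brownian increments $\Delta W_n$. ODEs are the case $\sigma=0$.

A reversible solver has *no auxiliary state* if its backward step recovers $y_n$ from $y_{n+1}\in\mathbb R^d$ alone. Both directions may use random inputs that do not depend on the trajectory. These can be regenerated from a seed, for example by the Brownian Interval [1]. Arithmetic is assumed exact.

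We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm, and use the same symbols for the induced operator norms. For a function, $\|e\|_\infty=\sup_y\|e(y)\|$. Scalar functions act on vectors coordinatewise, and $\odot$ is the coordinatewise product.

### 2.2 The obstruction for linear methods

Suppose a solver combines states and function values linearly, with fixed coefficients, and is explicit in both directions. On $y'=\lambda y$ its step is then a matrix $P(z)$, where $z=h\lambda$, and both $P$ and $P^{-1}$ are polynomials. The following elementary observation is in the spirit of [7].

**Proposition 1.** *Suppose also that $P(z)$ has an eigenvalue $1+z+o(z)$. Then for every small $z>0$, at least one of $P(-z)$ and $P(z)^{-1}$ has spectral radius greater than one.*

*Proof.* Both $\det P$ and its reciprocal are polynomials, so $\det P$ is constant. Hence one of the two matrices has determinant of modulus at least one. That matrix has an eigenvalue of modulus less than one, so it has another of modulus greater than one. ∎

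Both matrices discretise a decaying solution, so such a solver is unstable in at least one direction. We will avoid this by using nonlinear operations.

### 2.3 Related constructions

Each half of our step is invertible for the same reason as a coupling layer [15]: the network sees only a quantity that the layer preserves. Monotone piecewise quadratic layers are used in [16]. Teshima et al. [17] factor near-identity diffeomorphisms into maps that each change one coordinate, which needs $d$ factors. Koehler et al. [18] use rounding to a grid in a universality proof. Both works approximate a given map or distribution by newly built networks, whereas we only evaluate the given vector field.

We also borrow three classical ideas: the fragmentation of a diffeomorphism into maps with small supports [19], dithering [20], and defect correction [21].

## 3 The staircase method

A coupling layer hides half of the coordinates from the network and moves those. We instead show the network every coordinate, but only to a resolution $\delta$, and move each coordinate inside the cell to which it was rounded. A second half-step, on a grid shifted by $\delta/2$, carries points across the cell boundaries.

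**Profiles.** Let $\psi(r)$ equal $0$, $2r^2$, $1-2(1-r)^2$ and $1$ on $(-\infty,0]$, $[0,\frac12]$, $[\frac12,1]$ and $[1,\infty)$ respectively. Define
$$b(u)=\psi\big(4\operatorname{dist}(u,\mathbb Z)-\tfrac12\big)-\tfrac12,\qquad \operatorname{sat}(r)=\int_0^r\big(1-\psi(32|x|-1)\big)\,dx,$$
$$\rho(u)=j-\tfrac12+\psi\big(8(u-j)+\tfrac12\big)\quad\text{for }|u-j|\le\tfrac12,\ j\in\mathbb Z,\qquad \tilde\rho(u)=\rho(u-\tfrac12)+\tfrac12 .$$

The periodic function $b$ equals $-\frac12$ within $\frac18$ of an integer and $+\frac12$ within $\frac18$ of a half-integer, and $|b'|\le8$. The staircase $\rho$ rises only within $\frac1{16}$ of an integer, and $|\rho(u)-u|\le\frac12$. The function $\operatorname{sat}$ is the identity on $[-\frac1{32},\frac1{32}]$ and is bounded by $\frac1{16}$.

For $|\alpha|\le\frac1{16}$, put
$$H_\alpha(c)=c+\alpha b(c),\qquad A_\alpha(u)=H_\alpha(u+\tfrac\alpha2),\qquad B_\alpha(w)=H_\alpha^{-1}(w)+\tfrac\alpha2 .$$
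The map $H_\alpha$ is piecewise quadratic with slope in $[\frac12,\frac32]$, so the quadratic formula inverts it. Moreover $B_\alpha(A_\alpha(u))=u+\alpha$.

**Solver.** Take an increment $e:\mathbb R^d\to\mathbb R^d$, such as $e=\mu h+\sigma\Delta W_n$, a cell width $\delta>0$ and an offset $\theta\in[0,1)^d$. Write $\hat e(x)=\operatorname{sat}\big(e(\delta(x+\theta))/\delta\big)$.

> **Algorithm 1: Forward step.** Input $y$.
>
> 1. $u=y/\delta-\theta$
> 2. $\alpha=\hat e(\rho(u))$, then $w=A_\alpha(u)$
> 3. $\beta=\hat e(\tilde\rho(w))$, then $u'=B_\beta(w)$
>
> Output $y'=\delta(u'+\theta)$.

> **Algorithm 2: Backward step.** Input $y'$.
>
> 1. $u'=y'/\delta-\theta$
> 2. $\beta=\hat e(\tilde\rho(u'))$, then $w=B_\beta^{-1}(u')$
> 3. $\alpha=\hat e(\rho(w))$, then $u=A_\alpha^{-1}(w)$
>
> Output $y=\delta(u+\theta)$.

We denote the forward map by $\mathcal S[e,\delta,\theta]$. Its defining equation is
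$$u+\big(\tfrac12+b(u+\tfrac\alpha2)\big)\odot\alpha=u'-\big(\tfrac12-b(u'-\tfrac\beta2)\big)\odot\beta .$$
Without $b$, the rounding and the saturation, this would be the implicit trapezoidal rule. The oscillating weights and the staircases together make it explicit in both directions.

**Algebraic reversibility.** Reversibility needs no condition on the step size or the network.

**Theorem 2.** *For every $e$, $\delta$ and $\theta$, Algorithms 1 and 2 are mutually inverse bijections of $\mathbb R^d$. If $e$ is $C^1$, they are $C^1$ diffeomorphisms, and*
$$\log\det\frac{\partial y'}{\partial y}=\sum_{i=1}^d\log\frac{1+\alpha_i\,b'(u_i+\alpha_i/2)}{1+\beta_i\,b'(u_i'-\beta_i/2)}.\tag{2}$$

**Computational efficiency.** Each direction costs two evaluations of $e$ and $O(d)$ arithmetic. Reconstructing one step at a time and differentiating it gives the exact gradient of the discretisation, without storing the trajectory. Formula (2) contains no derivative of $e$, so the density of the discretised flow is available exactly, with no further evaluations.

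**Convergence of the solver.** Let $e_n=\mu h+\sigma\Delta W_n$ and $\varepsilon_n=h+|\Delta W_n|$, or $\varepsilon_n=h$ for an ODE. Fix $\Lambda>0$ such that $\|e_n\|_\infty\le\Lambda\varepsilon_n$. Draw the $\theta_n$ uniformly, independently of each other and of $W$, and iterate
$$y_{n+1}=\mathcal S[e_n,\,32\Lambda\varepsilon_n,\,\theta_n](y_n),\qquad y_0=Y_0 .$$

**Theorem 3.** *Let $\mu$ and $\sigma$ be bounded and $C^2$, with bounded first and second derivatives. Then*
$$\max_{n\le N}\|y_n-Y_{nh}\|_{L^2}\le C\sqrt h .$$
*For an ODE, the bound improves to $Ch^{3/2}$.*

Rounding creates a local error as large as the Itô–Stratonovich correction, so it could change the limiting equation. The proof shows that this error changes sign under a reflection of the cell, and therefore has mean zero. Theorems 2 and 3 are proved in Appendix A.

## 4 Making any solver reversible

**Defect correction.** Let $\Psi=\mathrm{id}+e$ be one step of an explicit solver. If $\Phi_j$ is a reversible approximation to $\Psi$, then the defect $\Psi\circ\Phi_j^{-1}$ is again an explicit map, and it is closer to the identity. We may therefore apply the staircase method to the defect, on a finer grid:
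$$\Phi_0=\mathrm{id},\qquad e^{(j)}=\Psi\circ\Phi_j^{-1}-\mathrm{id},\qquad \Phi_{j+1}=\mathcal S[e^{(j)},\delta_j,0]\circ\Phi_j .\tag{3}$$

**Theorem 4.** *Let $k\ge1$ and $m,\ell>0$. Let $\Psi=\mathrm{id}+e$ be $C^1$, with $\|e\|_\infty\le m$ and $\|De\|_\infty\le\ell$. With cell widths depending only on $m$ and $\ell$, at most $k$ levels of (3) produce a $C^1$ diffeomorphism $\Phi$ of $\mathbb R^d$ such that*
$$\|\Phi-\Psi\|_\infty\le C_k\,m\,\ell^k ,$$
*where $C_k$ depends only on $k$. Each of $\Phi$ and $\Phi^{-1}$ is computed in closed form, together with its log-determinant, from at most $3^k-1$ evaluations of $\Psi$.*

We call $\Phi$ the *$k$-level version* of $\Psi$. Neither its evaluation count nor its error bound depends on $d$. The Lipschitz constant is measured in the maximum norm, which is the one controlled by weight clipping in [1].

**Order.** Consider a base solver with independent steps $\Psi_n=\mathrm{id}+e_n$. Assume that there are numbers $\varepsilon_n>0$, determined by the noise in step $n$, such that
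$$\max_{j\le2}\|D^je_n\|_\infty\le\varepsilon_n,\qquad \mathbb E\varepsilon_n^q=O(h^{q/2})\ \text{ for all }q\geq 1,\qquad \|\mathbb E\,De_n\|_\infty=O(h).\tag{4}$$
The Euler–Maruyama, Heun and Milstein methods satisfy (4) when the coefficients are smooth and bounded with bounded derivatives. Let $\bar y_n$ be the base iterates. Let $y_n$ be those of the $k$-level version with $m=\ell=\varepsilon_n$, started from the same point.

**Corollary 5.** *Under (4), for every $q\ge2$,*
$$\max_{n\le N}\|y_n-\bar y_n\|_{L^q}=O(h^{(k-1)/2}).$$
*The product $D\Psi_{N-1}(y_{N-1})\cdots D\Psi_0(y_0)$ is within $O(h^{k/2-1})$ of $\partial\bar y_N/\partial y_0$ in $L^2$. For a deterministic solver with $\varepsilon_n=O(h)$, both errors are $O(h^k)$.*

Thus ODE order $p$ is preserved when $k\ge p$, and strong order $\gamma$ is preserved when $k\ge2\gamma+1$. One may also backpropagate through the base steps along the exactly reconstructed trajectory, and recover the base solver's gradient to any order.

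**Stability.** Let $f$ be smooth and bounded, with bounded derivatives. Let $\Phi_h$ be the $p$-level version of an explicit Runge–Kutta method of order $p$ for $y'=f(y)$, with $m$ and $\ell$ proportional to $h$. Call a solution *attracting* if, for some $\lambda>0$,
$$\langle f(x)-f(y(t)),\,x-y(t)\rangle\le-\lambda|x-y(t)|^2\quad\text{whenever }t\ge0\text{ and }|x-y(t)|\le1.$$

**Corollary 6.** *For every attracting solution and all sufficiently small $h$,*
$$\sup_{n\ge0}|\Phi_h^n(y(0))-y(nh)|\le Ch^p .$$
*The same holds for $\Phi_h^{-1}$ and every attracting solution of $y'=-f(y)$.*

This includes the linear test equation. Cut $f$ off outside a large ball. All evaluations lie within $O(h)$ of the current iterate, so the solver never sees the cutoff. Proposition 1 rules out this two-sided stability for linear methods, however much auxiliary state they use.

**Manifolds.** The construction preserves compact support, so it can be applied chart by chart.

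**Corollary 7.** *Let $\mathcal M$ be a compact smooth manifold without boundary, with a given finite atlas and partition of unity. For every $p$, there is an explicit solver of order $p$ for smooth ODEs on $\mathcal M$ whose step is a diffeomorphism of $\mathcal M$ with an explicit inverse.*

The results of this section are proved in Appendix B.

## 5 Accuracy of gradients

The staircase method gives the exact derivative of its own discretisation. It remains to compare this with the derivative of the true flow. Uniform closeness does not settle the matter, because the solver oscillates on the scale $\delta$.

In this section $T=1$. We write $\varphi_f$ for the time-one flow of $y'=f(y)$, and $|f|_{C^2}=\max_{j\le2}\sup_y|D^jf(y)|$.

**Upper bound.** Consider $dY=f(Y)\,dt+\sigma\,dW$ with $\sigma$ constant. To obtain Euclidean bounds that do not depend on $d$, we rotate the grid at every step. For $N\ge2$, put
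$$K=100\sqrt{\log N},\qquad \delta=Kh/\sqrt d .$$
Take Haar-distributed $Q_n\in SO(d)$ and uniform $\theta_n$, all independent of each other and of $W$, and iterate
$$y_{n+1}=Q_n^\top\,\mathcal S\big[hQ_nf(Q_n^\top\,\cdot\,),\delta,\theta_n\big](Q_ny_n)+\sigma\Delta W_n .\tag{5}$$

**Theorem 8.** *Let $\kappa=|f|_{C^2}\le1$, and let $\bar y_n$ be the Euler–Maruyama iterates. There is a universal constant $C$ such that, for every $d$, every $y_0$ and every unit vector $v$,*
$$\|y_N-\bar y_N\|_{L^2}\le\frac{C\kappa\sqrt{\log N}}{N},\qquad \Big\|\Big(\frac{\partial y_N}{\partial y_0}-\frac{\partial\bar y_N}{\partial y_0}\Big)v\Big\|_{L^2}\le\frac{C\kappa}{\sqrt N}.$$
*If $\sigma=0$, then $\bar y_N$ may be replaced by $\varphi_f(y_0)$.*

The oscillating part of the Jacobian is the derivative of a periodic function, so the random offset turns it into a martingale difference. Derivatives with respect to parameters satisfy the same bound (Remark C.3).

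**Lower bound.** An *$n$-evaluation scheme* is a list of $\mathbb R^d$-valued maps $X_1,\dots,X_{n+1}$, each $C^1$ with locally Lipschitz derivative. Given $f$ and $y$, it computes
$$v_i=f\big(X_i(y,v_1,\dots,v_{i-1})\big)\quad(1\le i\le n),\qquad \Phi_f(y)=X_{n+1}(y,v_1,\dots,v_n).$$
A *reversible $n$-evaluation solver* is a pair of such schemes with $\tilde\Phi_f\circ\Phi_f=\mathrm{id}$ whenever $|f|_{C^2}\le1$. The pair may depend measurably on a random seed. Here $n$ counts the evaluations in the whole solve, and no time-stepping structure is assumed. For $\sigma=0$, the method (5) is an example with $n=2N$.

**Theorem 9.** *There is a universal $c>0$ with the following property. Let $d\ge4n$, and suppose that a reversible $n$-evaluation solver satisfies*
$$\big\|\big(D\Phi_f(0)-D\varphi_f(0)\big)v\big\|_{L^2}\le\eta\,|f|_{C^2}\tag{6}$$
*for all unit vectors $v$ and all $f$ with $|f|_{C^2}\le1$. Then $\eta\ge c/\sqrt n$. If the solver is deterministic, then $\eta\ge c$.*

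Together, Theorems 8 and 9 show that the optimal $\eta$ is $\Theta(n^{-1/2})$ for $4\le n\le d/4$.

The proof extends the argument of Proposition 1 to nonlinear solvers. An explicit inverse forces the Jacobian determinant to ignore changes in $f$ that leave the queried values fixed. The determinant of the true flow does not ignore them, and a rank argument converts this discrepancy into an error bound. Both theorems are proved in Appendix C.

## 6 Discussion

### 6.1 Limitations

The results are theoretical, and no experiments are reported. Constants have not been optimised. The cells are 32 times wider than the largest increment, the cost in Theorem 4 is exponential in $k$, and our bound on $C_k$ grows like $C^{k^2}$. The rotations in (5) add dense linear algebra.

Accuracy requires a prior bound on the increments, although reversibility does not. Corollary 6 concerns small step sizes and does not give A-stability. In floating point, inverting a contractive flow amplifies rounding errors, as it does for any solver.

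For multiplicative noise, our gradient guarantee is Corollary 5. We do not claim that the derivative of the staircase map itself converges in that case. Theorem 9 concerns error bounds proportional to $|f|_{C^2}$, and its model excludes discontinuous branching and access to derivatives of $f$.

## 7 Conclusion

Explicit, exactly reversible solvers do not need auxiliary variables. They exist at every order, use a dimension-independent number of evaluations per step, are stable in both directions, and have exact log-determinants. In high dimension, the price is that their Jacobians converge at the Monte Carlo rate, which cannot be improved.

## Appendix A: Error analysis of the staircase method

### A.1 Notation and definitions

For a random vector, $\|Z\|_{L^q}=(\mathbb E|Z|^q)^{1/q}$. We write $\mathbb E_n$ for expectation conditional on the randomness used before step $n$. Constants $C$ may change from line to line.

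For scalars $u\in\mathbb R$ and $|\alpha|,|\beta|\le\frac1{16}$, let
$$g(u;\alpha,\beta)=B_\beta(A_\alpha(u))-u,$$
and denote its partial derivatives by $g_u,g_\alpha,g_\beta$. Since $|A_\alpha(u)-u|\le|\alpha|$ and $|B_\beta(w)-w|\le|\beta|$, we have $|g|\le\frac18$.

A staircase step can be written as
$$y'=y+\delta\,g(u;\alpha,\beta),\qquad \alpha=\operatorname{sat}(e(x_1)/\delta),\qquad\beta=\operatorname{sat}(e(x_2)/\delta),\tag{7}$$
where the evaluation points satisfy
$$x_1=y+\delta(\rho(u)-u),\qquad x_2=y+\delta\big(\tilde\rho(A_\alpha(u))-u\big),\qquad\|x_j-y\|\le\delta.\tag{8}$$

**Lemma A.1 (The scalar step).** *The function $g$ is $1$-periodic in $u$ and has a bounded Lipschitz gradient. For $|\tau|\le\frac1{16}$,*
$$|g(u;\alpha,\beta)-\tau|\le C(|\alpha-\tau|+|\beta-\tau|),\qquad |g_u|+|g_\alpha+g_\beta-1|\le C|\alpha-\beta|.$$
*Moreover, with $c=u+\tau/2$,*
$$g_\alpha(u;\tau,\tau)=\frac12+\frac{b(c)}{1+\tau b'(c)}.\tag{9}$$

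*Proof.* The function $b$ is periodic with Lipschitz derivative, and $H_\alpha'\ge\frac12$. Periodicity follows, and regularity follows by implicit differentiation. We have $g(u;\tau,\tau)=\tau$. Differentiating this identity gives $g_u=0$ and $g_\alpha+g_\beta=1$ when $\alpha=\beta$. Both inequalities now follow from Lipschitz continuity. Finally, at $\alpha=\beta=\tau$ we have $\partial_\alpha A=\frac12(1+\tau b'(c))+b(c)$ and $\partial_wB=(1+\tau b'(c))^{-1}$, which gives (9). ∎

### A.2 Reversibility

*Proof of Theorem 2.* If $\operatorname{dist}(u,\mathbb Z)\le\frac1{16}$, then $b(u+\alpha/2)=-\frac12$, so $A_\alpha(u)=u$. As $A_\alpha$ is an increasing homeomorphism, it therefore maps each interval $[j+\frac1{16},j+\frac{15}{16}]$ onto itself. The function $\rho$ is constant on these intervals. Hence, for all scalars $u$ and $|\alpha|\le\frac1{16}$,
$$\rho(A_\alpha(u))=\rho(u),\qquad \rho'(u)\,\partial_\alpha A_\alpha(u)=0.\tag{10}$$
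Similarly, $B_\beta^{-1}(u')=H_\beta(u'-\beta/2)$ fixes every point within $\frac1{16}$ of a half-integer. So (10) also holds for $\tilde\rho$ and $B$.

By the first identity, the half-step $u\mapsto A_{\hat e(\rho(u))}(u)$ has the two-sided inverse $w\mapsto A^{-1}_{\hat e(\rho(w))}(w)$. The second half-step is inverted in the same way. This proves the first claim. All these maps are $C^1$ when $e$ is.

The Jacobian of the first half-step is $P+D_1MD_2$, where
$$P=\operatorname{diag}(\partial_uA),\qquad D_1=\operatorname{diag}(\partial_\alpha A),\qquad M=D\hat e(\rho(u)),\qquad D_2=\operatorname{diag}(\rho'(u)).$$
By (10), $D_2P^{-1}D_1=0$. Using $\det(I+UV)=\det(I+VU)$, we obtain
$$\det(P+D_1MD_2)=\det P\,\det(I+MD_2P^{-1}D_1)=\det P.$$
Likewise, the second half-step has determinant $\prod_i\partial_wB_{\beta_i}(w_i)$. Multiplying the two gives (2). ∎

### A.3 Local estimates

**Lemma A.2 (Dimension-free bounds).** *There is a universal $C_0\ge1$ with the following property. If $e$ is $C^1$, $\|e\|_\infty\le\delta/32$ and $\|De\|_\infty\le\ell\le1$, then $\mathcal S=\mathcal S[e,\delta,\theta]$ satisfies*
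$$\|\mathcal S-\mathrm{id}-e\|_\infty\le C_0\ell\delta,\qquad\|D\mathcal S-I\|_\infty\le C_0\ell .$$

*Proof.* No saturation occurs. Put $\tau=e(y)/\delta$. By (8), $\|\alpha-\tau\|\le\ell$ and $\|\beta-\tau\|\le\ell$. The first bound follows from (7) and Lemma A.1.

Regard $\alpha,w,\beta$ as functions of $u$, as in Algorithm 1. The staircases have slope at most $16$. Hence $\|D\alpha\|\le16\ell$, then $\|Dw\|\le C$, and then $\|D\beta\|\le C\ell$. Now
$$D\mathcal S-I=\operatorname{diag}(g_u)+\operatorname{diag}(g_\alpha)D\alpha+\operatorname{diag}(g_\beta)D\beta ,$$
and each term has norm at most $C\ell$ by Lemma A.1. ∎

**Lemma A.3 (Taylor expansion).** *Let $e$ be $C^2$, with $\|D^je\|_\infty=O(\varepsilon)$ for $j\le2$ and $32\|e\|_\infty\le\delta=O(\varepsilon)$. Then, uniformly in $y$ and $\theta$,*
$$\mathcal S[e,\delta,\theta](y)=y+e(y)+\tfrac12De(y)e(y)+\omega(y,\theta)+O(\varepsilon^3),$$
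*where $\omega=O(\varepsilon^2)$ and $\int_{[0,1)^d}\omega(y,\theta)\,d\theta=0$. It is not assumed that $\varepsilon$ is small.*

*Proof.* Fix $y$, put $\tau=e(y)/\delta$ and $c=u+\tau/2$, and define the periodic functions
$$r_1(c)=\rho(c-\tfrac\tau2)-c,\qquad r_2(c)=\tilde\rho(c+\tfrac\tau2)-c,\qquad a(c)=\frac12+\frac{b(c)}{1+\tau\odot b'(c)} .$$
As in the previous proof, $\alpha-\tau$, $\beta-\tau$ and $u'-u-\tau$ are $O(\varepsilon)$. Since $\tilde\rho(w)=\tilde\rho(u')$, we obtain
$$x_j-y=\tfrac12e(y)+\delta r_j(c)+O(\varepsilon^2),\qquad j=1,2.$$
Therefore
$$e(x_j)-e(y)=\tfrac12De(y)e(y)+\delta\,De(y)r_j(c)+O(\varepsilon^3).$$
Expand $g$ to first order about $(\alpha,\beta)=(\tau,\tau)$. The remainder contributes $O(\delta\varepsilon^2)$ to (7). By Lemma A.1, the stated expansion holds with
$$\omega=\delta\,\Big[a(c)\odot\big(De(y)r_1(c)\big)+(1-a(c))\odot\big(De(y)r_2(c)\big)\Big].$$

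Now reflect every coordinate by $c\mapsto\frac12-c$. We have $b(\frac12-c)=-b(c)$ and $b'(\frac12-c)=b'(c)$, so $a$ becomes $1-a$. As $\rho$ is odd,
$$r_2(\tfrac12-c)=-r_1(c),\qquad r_1(\tfrac12-c)=-r_2(c).$$
So $\omega$ changes sign. When $\theta$ is uniform, $c$ is uniform modulo $\mathbb Z^d$, and the reflection preserves its law. Hence $\omega$ has mean zero. ∎

### A.4 Strong convergence

**Lemma A.4 (Accumulation of errors).** *Let $q\ge2$, and let $Z_{n+1}=Z_n+F_n+M_n+R_n$, where the last three terms are determined by the end of step $n$. Suppose that*
$$|\mathbb E_nF_n|\le Lh|Z_n|,\qquad(\mathbb E_n|F_n|^q)^{1/q}\le L\sqrt h\,|Z_n|,\qquad\mathbb E_nM_n=0.$$
*Then, with $C$ depending only on $q$, $L$ and $T$,*
$$\max_{n\le N}\|Z_n\|_{L^q}\le C\Delta,\qquad\Delta=\|Z_0\|_{L^q}+\Big(\sum_{n<N}\|M_n\|_{L^q}^2\Big)^{1/2}+\sum_{n<N}\|R_n\|_{L^q}.$$

*Proof.* Write
$$Z_n=Z_0+\sum_{j<n}\mathbb E_jF_j+\sum_{j<n}(F_j-\mathbb E_jF_j+M_j)+\sum_{j<n}R_j.$$
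Apply Cauchy–Schwarz to the first sum. For the second, use the consequence $\|\sum_j D_j\|_{L^q}^2\le C_q\sum_j\|D_j\|_{L^q}^2$ of Burkholder's inequality for martingale differences, which for $q=2$ is orthogonality. This gives
$$\|Z_n\|_{L^q}^2\le C\Delta^2+Ch\sum_{j<n}\|Z_j\|_{L^q}^2,$$
and the discrete Grönwall inequality finishes the proof. ∎

*Proof of Theorem 3.* Let $\sigma_j$ be the columns of $\sigma$. The Euler–Maruyama step for the Itô form of (1) is
$$\Psi_n(y)=y+e_n(y)+\frac h2\sum_j(D\sigma_j\,\sigma_j)(y).$$
Its coefficients are Lipschitz, so its iterates $\bar y_n$ have $L^2$ error $O(\sqrt h)$ [22, Theorem 10.2.2].

By Lemma A.3, $y_{n+1}=\Psi_n(y_n)+M_n+R_n$, where $R_n=O(\varepsilon_n^3+h\varepsilon_n)$ and
$$M_n=\omega_n(y_n,\theta_n)+\frac12\sum_{i,j}(D\sigma_i\,\sigma_j)(y_n)\big(\Delta W_n^i\Delta W_n^j-h\mathbf 1_{i=j}\big).$$
Averaging first over $\theta_n$ shows that $\mathbb E_nM_n=0$. Also $\|M_n\|_{L^2}=O(h)$ and $\|R_n\|_{L^2}=O(h^{3/2})$. Lemma A.4, with $Z_n=y_n-\bar y_n$ and $F_n=\Psi_n(y_n)-\Psi_n(\bar y_n)-Z_n$, gives $\|Z_n\|_{L^2}=O(\sqrt h)$.

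For an ODE, take $\Psi_n$ to be the exact flow, which equals $\mathrm{id}+e_n+\frac12De_n\,e_n+O(h^3)$. Then $M_n=\omega_n=O(h^2)$ and $R_n=O(h^3)$, and Lemma A.4 gives $O(h^{3/2})$. ∎

## Appendix B: Higher order, stability and manifolds

*Proof of Theorem 4.* Put $C_*=32C_0$, and define
$$\ell_j=C_*^j\ell,\qquad m_0=m,\qquad m_{j+1}=C_*\ell_jm_j,\qquad\delta_j=32m_j .$$

By Theorem 2 and induction, every $\Phi_j$ in (3) is a $C^1$ diffeomorphism with a closed-form inverse. Suppose that $\Phi_j$ and $\Phi_j^{-1}$ each cost $n_j$ evaluations of $\Psi$. Then $e^{(j)}$ costs $n_j+1$, so $n_{j+1}=n_j+2(n_j+1)$. As $n_0=0$, we get $n_k=3^k-1$. The log-determinant of $\Phi_k$ is a sum of $k$ terms of the form (2), which use only values already computed.

Suppose first that $C_*^k\ell\le1$, and take $\Phi=\Phi_k$. We claim that
$$\|e^{(j)}\|_\infty\le m_j,\qquad\|De^{(j)}\|_\infty\le\ell_j\qquad(0\le j\le k).$$
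This holds for $j=0$. Assume it for some $j<k$, and write $\mathcal S=\mathcal S[e^{(j)},\delta_j,0]$. Since $\ell_j\le1/C_*$, Lemma A.2 gives $\|D\mathcal S-I\|_\infty\le\frac1{32}$, and hence $\|D(\mathcal S^{-1})\|_\infty\le2$. By (3),
$$e^{(j+1)}=(\mathrm{id}+e^{(j)}-\mathcal S)\circ\mathcal S^{-1}.$$
Lemma A.2 now gives
$$\|e^{(j+1)}\|_\infty\le C_0\ell_j\delta_j=m_{j+1},\qquad \|De^{(j+1)}\|_\infty\le2(1+C_0)\ell_j\le\ell_{j+1},$$
which proves the claim. Thus
$$\|\Phi_k-\Psi\|_\infty=\|e^{(k)}\|_\infty\le m_k=C_*^{k(k+1)/2}m\ell^k .$$

If instead $C_*^k\ell>1$, take $\Phi=\Phi_1$. As $|g|\le\frac18$, we have $\|\Phi_1-\Psi\|_\infty\le5m\le5C_*^{k^2}m\ell^k$. ∎

*Proof of Corollary 5.* Apply Lemma A.4 with
$$Z_n=y_n-\bar y_n,\qquad F_n=e_n(y_n)-e_n(\bar y_n),\qquad M_n=0,\qquad R_n=y_{n+1}-\Psi_n(y_n).$$
Its hypotheses follow from (4). Theorem 4 gives $|R_n|\le C\varepsilon_n^{k+1}$, so $\sum_n\|R_n\|_{L^q}=O(h^{(k-1)/2})$.

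Let $J_n$ and $\bar J_n$ be the products of the first $n$ base Jacobians along $(y_j)$ and $(\bar y_j)$ respectively. Lemma A.4, with $F_n=De_n(\bar y_n)\bar J_n$, shows that $\bar J_n$ is bounded in $L^4$. Apply the lemma once more, with
$$Z_n=J_n-\bar J_n,\qquad F_n=De_n(y_n)Z_n,\qquad R_n=\big(De_n(y_n)-De_n(\bar y_n)\big)\bar J_n.$$
By independence of the steps,
$$\|R_n\|_{L^2}\le C\|\varepsilon_n\|_{L^2}\|y_n-\bar y_n\|_{L^4}\|\bar J_n\|_{L^4}=O(h^{k/2}),$$
which gives the second bound. In the deterministic case, the remainders in both applications are $O(h^{k+1})$. ∎

*Proof of Corollary 6.* Let $\phi_t$ be the exact flow. Theorem 4 and the order of the base method give $\sup_x|\Phi_h(x)-\phi_h(x)|\le Ch^{p+1}$. Put $E_n=|\Phi_h^n(y(0))-y(nh)|$. As long as $E_n<1$, attraction gives
$$E_{n+1}\le e^{-\lambda h}E_n+Ch^{p+1}.$$
For small $h$, induction then gives $E_n\le Ch^{p+1}/(1-e^{-\lambda h})<1$ for all $n$. This bound is $O(h^p)$.

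For the inverse, write $z=\Phi_h(x)$. Then
$$|\Phi_h^{-1}(z)-\phi_{-h}(z)|=|\phi_{-h}(\phi_h(x))-\phi_{-h}(\Phi_h(x))|\le Ch^{p+1},$$
so the same argument applies. ∎

*Proof of Corollary 7.* Use the partition of unity to write $f=\sum_af_a$, with each $f_a$ compactly supported in one chart. Work in that chart, extending $f_a$ by zero to $\mathbb R^d$.

An explicit Runge–Kutta step for $f_a$ is the identity off the support of $f_a$. Also, $\mathcal S[e,\delta,0]$ is the identity at maximum-norm distance more than $\delta$ from the support of $e$, because there $\alpha=\beta=0$. By induction in (3), the $p$-level version of an order-$p$ step of size $s$ is the identity outside an $O(|s|)$ neighbourhood of the support of $f_a$.

For small $s$ of either sign, this map therefore extends by the identity to a diffeomorphism of $\mathcal M$ with an explicit inverse. By Theorem 4, it is uniformly within $O(|s|^{p+1})$ of the time-$s$ flow of $f_a$.

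For every $p$, some finite composition of the flows of the $f_a$, over fixed real multiples of $h$, approximates the flow of $f$ with local error $O(h^{p+1})$ [23, Sections II.4–II.5]. Replace each factor by the map just constructed. The exact flows are uniformly Lipschitz, so the local error remains $O(h^{p+1})$, and the method has order $p$. ∎

## Appendix C: Bounds on the Jacobian

All constants in this appendix are universal.

### C.1 One rotated step

Fix $y$, and let $\Phi(y)$ be the first term of (5), with rotation $Q$ and offset $\theta$. Put $u=Qy/\delta-\theta$. By (7) and (8),
$$\Phi(y)=\hat\Phi(y,u):=y+\delta Q^\top\gamma(y,u),\qquad\gamma=g(u;\alpha,\beta),$$
where
$$\alpha=\operatorname{sat}(a_1),\qquad\beta=\operatorname{sat}(a_2),\qquad a_j=\tfrac{\sqrt d}K\,Qf(x_j),$$
$$x_1=y+\delta Q^\top(\rho(u)-u),\qquad x_2=y+\delta Q^\top\big(\tilde\rho(A_\alpha(u))-u\big).$$

These formulae define $\gamma(y,u)$ with $y$ and $u$ as independent arguments, and it is $\mathbb Z^d$-periodic in $u$. Modulo $\mathbb Z^d$, the random vector $u$ is uniform and independent of $Q$. We have $|x_j-y|\le\delta\sqrt d=Kh$. We will also use $K>32$ and $K\sqrt h\le C$.

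Set
$$\tau=\tfrac{\sqrt d}K\,Qf(y),\qquad\xi_j=a_j-\tau,\qquad\zeta_i=|\xi_{1,i}|+|\xi_{2,i}|,\qquad\iota_i=\mathbf 1\{|\tau_i|>\tfrac1{32}\}.$$
Then
$$|\xi_j|\le\kappa h\sqrt d .\tag{11}$$

**Lemma C.1 (Averaging over rotations).** *For every fixed $v\in\mathbb R^d$,*
$$\|\zeta\odot Qv\|_{L^2}\le C\kappa h|v|,\qquad\|\iota\odot Qv\|_{L^2}\le Ch|v|.$$

*Proof.* We use $\mathbb E(Qv)_i^2=|v|^2/d$ and $\mathbb E(Qv)_i^4\le3|v|^4/d^2$.

A coordinate of a uniform unit vector exceeds $r$ in modulus with probability at most $2e^{-dr^2/2}$. As $|f(y)|\le1$, it follows that $\mathbb E\iota_i\le2e^{-K^2/2048}\le2h^4$. Cauchy–Schwarz in each coordinate gives the second bound.

For $d\le2$, the first bound follows from (11). Let $d\ge3$, condition on $u$ modulo $\mathbb Z^d$, and regard all quantities as functions of $Q$. With respect to the operator norm, the Lipschitz constants of $x_1$, of $\delta a_1=hQf(x_1)$ and of $x_2$ are at most $Kh$, $Ch$ and $CKh$ respectively. Consequently
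$$\xi_j=\tfrac{\sqrt d}K\,Q\big(f(x_j)-f(y)\big)$$
is $C\kappa h\sqrt d$-Lipschitz in the operator norm, and hence in the Frobenius norm.

A real function $F$ on $SO(d)$ that is $L$-Lipschitz in the Frobenius norm satisfies
$$\mathbb P(|F-\mathbb EF|\ge r)\le2e^{-(d-2)r^2/(24L^2)}$$
[24, Theorem 5.17]. Let $\bar\xi_j$ be the mean of $\xi_j$ over $Q$. Then $\mathbb E(\xi_{j,i}-\bar\xi_{j,i})^4\le C\kappa^4h^4$, and $|\bar\xi_j|\le\kappa h\sqrt d$ by (11). Hence
$$\mathbb E|\xi_j\odot Qv|^2\le\frac{2|\bar\xi_j|^2|v|^2}d+2\sum_i\Big(\mathbb E(\xi_{j,i}-\bar\xi_{j,i})^4\,\mathbb E(Qv)_i^4\Big)^{1/2}\le C\kappa^2h^2|v|^2 .$$
Summing over $j$ and averaging over $u$ gives the first bound. ∎

**Lemma C.2 (Local errors).** *We have $\|\Phi(y)-y-hf(y)\|_{L^2}\le C\kappa Kh^2$. Moreover,*
$$D\Phi(y)=I+hDf(y)+\Xi+\Gamma,$$
*where $\mathbb E\,\Xi=0$ and, for every fixed $v$,*
$$\|\Xi v\|_{L^2}\le C\kappa h|v|,\qquad\|\Gamma v\|_{L^2}\le C\kappa Kh^2|v|.$$

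*Proof.* Lemma A.1, applied about $\operatorname{sat}(\tau_i)$, gives $|\gamma_i-\tau_i|\le C\zeta_i+\iota_i|\tau_i|$. Therefore
$$|\Phi(y)-y-hf(y)|\le C\delta|\zeta|+h|\iota\odot Qf(y)|.$$
The first claim follows from (11) and Lemma C.1.

By the chain rule, $D\Phi=\partial_y\hat\Phi+\Xi$, where $\Xi=Q^\top(\partial_u\gamma)Q$. The derivative of a periodic function integrates to zero, so $\mathbb E[\Xi\mid Q]=0$. Next,
$$\partial_u\gamma=\operatorname{diag}(g_u)+\operatorname{diag}(g_\alpha)\partial_u\alpha+\operatorname{diag}(g_\beta)\partial_u\beta .$$
Each of $\partial_u\alpha$ and $\partial_u\beta$ is a product of $hDf(x_j)$ with matrices of bounded operator norm. So the last two terms have norm at most $C\kappa h$. Lemma A.1 gives $|(g_u)_i|\le C\zeta_i$, and Lemma C.1 then bounds $\Xi v$.

Holding $u$ fixed, we have
$$\delta\,\partial_y\alpha=h\operatorname{diag}(\operatorname{sat}'(a_1))\,Q\,Df(x_1),\qquad\partial_yx_2=I+O(\kappa h),$$
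$$\delta\,\partial_y\beta=h\operatorname{diag}(\operatorname{sat}'(a_2))\,Q\,Df(x_2)\,\partial_yx_2 .$$
Since $|Df(x_j)-Df(y)|\le\kappa Kh$, it follows that, in operator norm,
$$\partial_y\hat\Phi=I+hQ^\top\operatorname{diag}(\nu)\,Q\,Df(y)+O(\kappa Kh^2),\tag{12}$$
where $\nu=g_\alpha\odot\operatorname{sat}'(a_1)+g_\beta\odot\operatorname{sat}'(a_2)$.

The function $\operatorname{sat}'$ is Lipschitz, and $\operatorname{sat}'(\tau_i)=1$ when $\iota_i=0$. With Lemma A.1, this gives $|\nu_i-1|\le C(\zeta_i+\iota_i)$. Put $\Gamma=\partial_y\hat\Phi-I-hDf(y)$. Applying Lemma C.1 to the fixed vector $Df(y)v$ gives the bound on $\Gamma v$. ∎

### C.2 The upper bound

*Proof of Theorem 8.* We apply Lemma C.2 conditionally at each step. The noise cancels in $y_n-\bar y_n$, so
$$\|y_{n+1}-\bar y_{n+1}\|_{L^2}\le(1+h)\|y_n-\bar y_n\|_{L^2}+C\kappa Kh^2.$$
Thus $\|y_n-\bar y_n\|_{L^2}\le C\kappa Kh$, which is the first claim.

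Let $v_n=(\partial y_n/\partial y_0)v$ and $\bar v_n=(\partial\bar y_n/\partial y_0)v$. Then $|\bar v_n|\le(1+h)^N\le3$. Lemma A.4, with $F_n=(hDf(y_n)+\Xi_n+\Gamma_n)v_n$, gives $\|v_n\|_{L^2}\le C$.

Now apply Lemma A.4 to $Z_n=v_n-\bar v_n$, with
$$F_n=hDf(y_n)Z_n,\qquad M_n=\Xi_nv_n,\qquad R_n=\Gamma_nv_n+h\big(Df(y_n)-Df(\bar y_n)\big)\bar v_n .$$
We have $\|M_n\|_{L^2}\le C\kappa h$ and $\|R_n\|_{L^2}\le C\kappa Kh^2$. Therefore
$$\|Z_N\|_{L^2}\le C\kappa(\sqrt h+Kh)\le C\kappa\sqrt h.$$

If $\sigma=0$, then $(\bar y_n,\bar v_n)$ is Euler's method for $y'=f(y)$, $v'=Df(y)v$. This system has a bounded Lipschitz constant on $\{|v|\le3\}$, and its solution has second time derivative at most $C\kappa$. So Euler's error is at most $C\kappa h$, which gives the last claim. ∎

**Remark C.3.** Suppose that $f$ also depends on a parameter $\vartheta$, with $|f|_{C^2}$ taken jointly in $(y,\vartheta)$. The phase $u$ of a single step does not depend on $\vartheta$. So (12) holds with $\partial_y$ and $Df$ read as derivatives in $(y,\vartheta)$, and $I$ read as the projection onto $y$. The same proof then covers every unit direction in $(y_0,\vartheta)$.

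### C.3 The lower bound

Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For a $d\times d$ matrix $U$, put
$$f_U(y)=\chi(|y|^2)\,Uy.$$
Then $|f_U|_{C^2}\le C|U|$ and $D\varphi_{f_U}(0)=e^U$.

Taking $f=0$ in (6) shows that $D\Phi_0(0)=I$ almost surely. Fix a realisation of the solver with this property. With $f=0$, let $x_1,\dots,x_n$ be the points queried by the forward scheme from $0$. Let $\tilde x_1,\dots,\tilde x_n$ be those queried by the backward scheme from $\Phi_0(0)$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the span of these $2n$ points, so that
$$\operatorname{tr}\Pi\ge d-2n\ge d/2 .$$

Put $L_i=\partial_{v_i}X_{n+1}(0)$ and $R_i=\partial_yX_i(0)$. Run the forward scheme from $0$ on $f=\epsilon f_U$, with $U$ fixed and $\epsilon\to0$. Induction on $i$ gives
$$v_i=\epsilon f_U(x_i)+O(\epsilon^2),\qquad \frac{\partial v_i}{\partial y}=\epsilon\,Df_U(x_i)R_i+O(\epsilon^2).$$
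The derivative of $X_{n+1}$ is locally Lipschitz, so
$$D\Phi_{\epsilon f_U}(0)=\partial_yX_{n+1}\big(0,\epsilon f_U(x_1),\dots,\epsilon f_U(x_n)\big)+\epsilon\sum_iL_i\,Df_U(x_i)R_i+O(\epsilon^2).\tag{13}$$
These $O(\epsilon^2)$ terms may depend on $U$ and on the realisation.

If $V=V\Pi$, then $f_V(x_i)=0$ and $Df_V(x_i)=\chi_iV$, where $\chi_i=\chi(|x_i|^2)$. We therefore define
$$\mathcal L(V)=\sum_{i=1}^n\chi_iL_iVR_i .$$

**Lemma C.4 (Reversibility forces a zero trace).** *We have $\operatorname{tr}\mathcal L(\Pi)=0$.*

*Proof.* The field $f=zf_\Pi$ vanishes at every $x_i$ and $\tilde x_i$. By induction, both schemes make the same queries and receive the same values as for $f=0$. In particular, $\Phi_f(0)=\Phi_0(0)$.

By the chain rule, $P(z)=D\Phi_f(0)$ and $\tilde P(z)=D\tilde\Phi_f(\Phi_0(0))$ are sums of products of constant matrices and of the matrices $Df(x_i)$ and $Df(\tilde x_i)$. The latter are linear in $z$, so $P$ and $\tilde P$ are polynomials.

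Reversibility gives $\tilde P(z)P(z)=I$ for small $z$, and hence for all $z$. So $\det P$ is constant. Now $P(0)=I$, and $P'(0)=\mathcal L(\Pi)$ by (13). Differentiating $\det P$ at zero proves the lemma. ∎

**Lemma C.5 (A rank bound).** *Let $G$ have independent $\mathcal N(0,1/d)$ entries, and put $V=G\Pi$. Then, in the Frobenius norm,*
$$\mathbb E_G|V-\mathcal L(V)|_F^2\ge\frac d{4(n+1)} .$$

*Proof.* We have $(V-\mathcal L(V))_{ab}=\sum_{p,q}\mathcal T_{(a,p),(b,q)}G_{pq}$, where $\mathcal T$ is the $d^2\times d^2$ matrix
$$\mathcal T_{(a,p),(b,q)}=I_{ap}\Pi_{qb}-\sum_{i=1}^n\chi_i(L_i)_{ap}(\Pi R_i)_{qb}.$$
So the expectation equals $|\mathcal T|_F^2/d$.

The matrix $\mathcal T$ is a sum of $n+1$ matrices of rank at most one. By Lemma C.4,
$$\operatorname{tr}\mathcal T=\operatorname{tr}\Pi-\operatorname{tr}\mathcal L(\Pi)\ge d/2.$$
The trace is at most the sum of the singular values, which is at most $\sqrt{n+1}\,|\mathcal T|_F$. This gives the bound. ∎

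*Proof of Theorem 9.* Write $\mathcal E(U)=D\Phi_{f_U}(0)-e^U$. Let $G$ be as in Lemma C.5 and independent of the solver. Put $V=G\Pi$ and $G'=G-2V$.

The matrix $I-2\Pi$ is orthogonal. So, given the solver, $G'$ has the same law as $G$. In particular, $G'$ is also independent of the solver.

The fields $f_G$ and $f_{G'}$ agree at every $x_i$, so the first term of (13) is the same for both. Therefore, almost surely,
$$\frac{\mathcal E(\epsilon G)-\mathcal E(\epsilon G')}{2\epsilon}\longrightarrow\mathcal L(V)-V\qquad(\epsilon\to0).$$

Square (6), sum over an orthonormal basis, and average over $G$. The operator norm satisfies $\mathbb E|G|^2\le C$ [25, Theorem 4.4.5], so
$$\mathbb E\big[\,|\mathcal E(\epsilon G)|_F^2\,\mathbf 1\{|f_{\epsilon G}|_{C^2}\le1\}\big]\le Cd\,\eta^2\epsilon^2 .$$
The same bound holds for $G'$, and both indicators tend to one. Fatou's lemma and Lemma C.5 give
$$\frac d{4(n+1)}\le\mathbb E|\mathcal L(V)-V|_F^2\le Cd\,\eta^2 .$$
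Hence $\eta\ge c/\sqrt n$.

If the solver is deterministic, then so is $\Pi$, and we may take $f=\epsilon f_\Pi$ in (6). By (13), $\mathcal E(\epsilon\Pi)/\epsilon\to\mathcal L(\Pi)-\Pi$. By Lemma C.4, this matrix has trace at most $-d/2$, so its operator norm is at least $\frac12$. Hence $C\eta\ge\frac12$. ∎
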